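\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\numberwithin{equation}{section}

\title[Robust equilibria in a mean-field oligopoly]{Robust equilibria and the cost of coordination in a mean-field oligopoly with strategic complementarities}
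\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a continuous-time mean-field oligopoly with strategic complementarities in which a planner replaces the strength parameter by a bounded exogenous stochastic process, under an arbitrary flow of public information. Capacities are one-dimensional, with linear depreciation and constant volatility, and investment costs are strongly convex. Marginal revenue is Lipschitz and nonincreasing in own capacity, and its response to mean capacity is bounded and dominated by its response to the strength parameter. No potential structure is assumed.

We construct a selection of equilibria which, after averaging over constant shifts of the parameter, depends continuously on the policy, uniformly over all information structures. Consequently, for all but countably many values of the parameter, exactly one equilibrium survives every uniformly bounded perturbation that vanishes in mean. This equilibrium is the most that such policies can secure at vanishing cost when firms coordinate on the minimal equilibrium. The proof rests on an approximate reciprocity law for the linearized game.
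\end{abstract}

\maketitle

\noindent\textbf{Keywords}: Mean-field games; strategic complementarity; robust equilibrium; common noise; Stackelberg game; reverse H\"older inequality.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 91A65, 93E20, 60H30.

\smallskip
\noindent\textbf{JEL subject classification}: C62, C73, D62, L13.

\section{Introduction}

We ask which equilibria of a large dynamic oligopoly withstand small random changes of the environment, and what the answer means for a planner who cannot dictate the equilibrium. Our starting point is the mean-field game (MFG) of Dianetti, Federico, Ferrari and Floccari \cite{DFFF}, in which firms invest in capacity and sell complementary goods. Those authors show that the minimal and maximal equilibria increase with a \emph{strength parameter} $\xi$, and they find numerically a window of values of $\xi$ in which the two differ. They leave open the problem of a planner who chooses $\xi$, possibly as a stochastic process, and pays for modifying it.

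The difficulty is that the extremal equilibria are not stable under random perturbations. A large change of $\xi$ on a very unlikely event alters investment at the histories where that event has become likely. This raises prices in neighboring scenarios, which alters investment at further histories. The chain has no bounded length, and it can remove the minimal equilibrium at an arbitrarily small expected cost (see Example \ref{ex:push}). One might therefore expect that a well-designed flow of news can remove any equilibrium.

We show that this is generically false. We treat one-dimensional capacities with linear depreciation and constant volatility, under the Lipschitz, concavity and complementarity conditions of Assumption \ref{ass}. Policies are bounded and exogenous, meaning that they do not react to the firms' actions. They need not be Markovian or continuous, and the public filtration is arbitrary. There are three results.

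The first is a stability estimate (Theorem \ref{thm:main}). To each policy $\xi$ we assign an equilibrium $m^*[\xi]$ in such a way that
\[
\int_{-1}^1\big\|m^*[\xi+b]-m^*[\xi'+b]\big\|_1\,db\le\varpi\big(\|\xi-\xi'\|_1\big).
\]
The modulus $\varpi$ depends on the model and on a bound for the policies, but not on the filtration. Under a nondegeneracy condition, the right-hand side can be replaced by $C\|\xi-\xi'\|_q$ for some finite $q$.

The second result is that, for all but countably many constant values of $\xi$, exactly one equilibrium is robust to all uniformly bounded perturbations that vanish in mean (Theorem \ref{thm:robust}). In particular, all such perturbations that restore uniqueness select the same equilibrium.

The third concerns the planner. Her problem against the worst equilibrium has the same value as the problem in which firms always play $m^*$ (Theorem \ref{thm:value}). Moreover, $m^*$ is exactly the most that she can secure at vanishing cost with uniformly bounded policies (Theorem \ref{thm:free}). The policies that achieve this make excursions of a fixed size with vanishing probability.

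The idea of the proof is as follows. At a stable equilibrium, consider how strongly each scenario \emph{responds} to a uniform increase of $\xi$, and how much \emph{influence} a perturbation confined to that scenario has on the whole equilibrium. By monotonicity, the response has a bounded integral over the shifts $b$. In a potential game response and influence coincide, so rare scenarios have little influence on average. Without a potential this symmetry is lost. We prove that a reverse H\"older inequality between the two quantities survives, with constants that depend neither on the filtration nor on the distance to instability (Proposition \ref{prop:rec}).

\subsection{Related literature}
Lattice methods for MFGs were developed in \cite{DFFN}, and in \cite{Dia} in the presence of common noise. Selection by a vanishing common noise has been established for linear-quadratic and potential games \cite{DF,CD,CDi} and for games that reduce to a scalar conservation law \cite{GM}. Daudin, Jackson and Seeger \cite{DJS} prove that, in submodular potential MFGs, finite-player equilibria generically converge to the optimizer of the potential. Each of these results concerns one specific approximation. Without a potential, Lions and Seeger \cite{LS} construct extremal solutions of order-preserving transport systems. They also show in an example that different regularizations select different solutions. Their regularizations add a term quadratic in the gradient, and so are not exogenous payoff shocks of the kind considered here. We know of no published result giving a robust equilibrium for a general class of non-potential MFGs with multiple equilibria.

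Our notion of robustness is a dynamic, public-information analogue of that of Kajii and Morris \cite{KM}. In static games, unique potential maximizers are robust \cite{Ui}. Supermodularity alone is not enough there: the selected equilibrium may depend on the noise \cite{FMP}, and in generic binary-action supermodular games robustness requires a monotone potential \cite{OT}. That small persistent shocks can restore uniqueness was discovered by Frankel and Pauzner \cite{FP} and Burdzy, Frankel and Pauzner \cite{BFP}; see \cite{Del} for a different mechanism in MFGs. Our auxiliary Proposition \ref{prop:walk} adapts the translation argument of \cite{FP,BFP}.

In Stackelberg MFGs the leader is often allowed to choose the followers' equilibrium, as in \cite{EMP}. A worst-case formulation in discrete time is studied in \cite{GHZ}. Implementation against the worst equilibrium of a static game is the subject of \cite{Seg,MOT}, and subsidies in global games are treated in \cite{SS}. In the binary-action dynamic model of \cite{KSU}, a designer who reacts to past play can implement the largest equilibrium. We exclude such reactions.

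Finally, our estimate plays the role of Kruzhkov's $L^1$ contraction \cite{Kru}. Its proof uses the Bellman function method \cite{NTV}, and is guided by the reverse H\"older inequality for exponentials of BMO martingales \cite{Kaz}.

\subsection{Organization of the paper}
Section \ref{sec:model} contains the model, two examples, and the results on stability and robustness. Section \ref{sec:planner} treats the planner's problem, and Section \ref{sec:end} discusses the scope of the results. All proofs are in Appendix \ref{app}.

\section{A mean-field game model with random strength and its properties}\label{sec:model}

\subsection{Model formulation}
Fix $T>0$ and $\rho,\delta,\sigma\ge0$. All filtrations satisfy the usual conditions. The private randomness of the representative firm lives on $(\Omega^1,(\mathcal F^1_t),\mathbb P^1)$, which carries a Brownian motion $W$ and a square-integrable initial capacity $X_0$.

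A \emph{policy} is a filtered probability space $(\Omega^0,\mathbb G=(\cG_t),\mathbb P^0)$ together with a bounded progressively measurable process $(\xi_t)_{t\in[0,T]}$. The filtration $\mathbb G$ is the public information. It may contain advance news about $\xi$, as well as signals unrelated to $\xi$. A policy is \emph{deterministic} if $\mathbb G$ is trivial. An \emph{enlargement} is the product of $\Omega^0$ with another filtered probability space.

We work on $\Omega^0\times\Omega^1$ with the completed product filtration $\mathbb F=(\mathcal F_t)$. We write $\av{Z}=\int Z\,d\mathbb P^1$ for the average over the population, and set
\[
\pi(dt)=dt+\delta_T(dt),\qquad \|u\|_q=\Big(\E\int_0^T|u_t|^q\,\pi(dt)\Big)^{1/q}.
\]
Integrals up to $T$ against $\pi$ include the atom at $T$. Processes are identified and compared $\pi\otimes\mathbb P$-a.e.

An investment plan is a square-integrable $\mathbb F$-progressive process $\alpha$ with values in a closed interval $A\subseteq\R$. Capacity evolves as
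\[
dX_t=(\alpha_t-\delta X_t)\,dt+\sigma\,dW_t .
\]
Given a bounded $\mathbb G$-progressive process $m$, the firm maximizes
\[
J(\alpha,m;\xi)=\E\Big[\int_0^Te^{-\rho t}X_tP_t(X_t,m_t;\xi_t)\,\pi(dt)-\int_0^Te^{-\rho t}c(\alpha_t)\,dt\Big].
\]
Marginal revenue is $r_t(x,m;\xi)=\partial_x\big(xP_t(x,m;\xi)\big)$. The following conditions are in force throughout.

\begin{assumption}\label{ass}
There is $K\ge1$ such that:
\begin{itemize}
\item[(i)] $c:A\to\R$ is continuous and $c(a)-a^2/(2K)$ is convex;
\item[(ii)] $r$ is measurable in $t$ and $K$-Lipschitz in each of $x,m,\xi\in\R$, with
\[
|r_t(0,0;0)|\le K,\qquad |r_t(x,m;\xi)-r_t(x,m';\xi)|\le K;
\]
\item[(iii)] $\partial_xr\le0$;
\item[(iv)] $0\le\partial_mr\le\partial_\xi r$.
\end{itemize}
\end{assumption}

If $A$ is compact, mean capacity stays in a compact interval, and the last bound in (ii) is obtained by truncating $m$. Condition (iv) is a quantitative form of the two complementarity conditions of \cite{DFFF}. Any bound $\partial_mr\le C\partial_\xi r$ reduces to it after a change of the unit of $\xi$.

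By (i), the function $\hat a(y)=\argmax_{a\in A}\{ay-c(a)\}$ is nondecreasing and $K$-Lipschitz. The firm's problem is strongly concave, so it has a unique optimal capacity $X^{m,\xi}$.

\begin{definition}
The best response map is $\Lambda(m,\xi)=\av{X^{m,\xi}}$. An \emph{equilibrium} for the policy $\xi$ is a bounded $\mathbb G$-progressive process $m$ with $m=\Lambda(m,\xi)$.
\end{definition}

Our estimates are sharper in the following case.

\begin{definition}\label{def:reg}
The model is \emph{regular} if $\hat a$ and $r_t$ have Lipschitz first derivatives, uniformly in $t$, if $\inf\hat a'>0$, and if for every $R$ there is $H_R$ such that
\[
\partial_\xi r_t(x,m;\xi)\le H_R\,\partial_mr_t(x',m;\xi)\qquad\text{for all }t,x,x'\text{ and }|m|,|\xi|\le R.
\]
\end{definition}

\subsection{Benchmark examples}
\begin{example}[Linear demand]\label{ex:lin}
Take $P=D+\xi m-x$, $c(a)=a^2/2$ and $A=[0,\bar a]$, as in the first example of \cite{DFFF}, with $\E X_0>0$ and $\xi\in[0,\xi_1]$. Mean capacity stays in a compact interval $I\subset(0,\infty)$. Let $\bar m$ and $\bar\xi$ denote the projections on $I$ and $[0,\xi_1]$, and put
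\[
r=D+\bar\xi\bar m-2x+(\xi-\bar\xi).
\]
Thus values of $\xi$ outside $[0,\xi_1]$ stand for a subsidy or a tax per unit sold. Assumption \ref{ass} holds after a change of the unit of $\xi$.
\end{example}

\begin{example}[Multiplicative demand]
Take $A=\R$, $c(a)=a^2/2$ and $r=g(m+\xi)k(x)$. Here $g$ is nondecreasing, $k$ is nonincreasing, and both lie between two positive constants and have bounded first and second derivatives. This model is regular. Optimal investment is positive and bounded, so the equilibria are the same for $A=[0,\bar a]$ with $\bar a$ large. Unless $g$ or $k$ is constant, $\partial_mr$ depends on $x$, and the game is not a potential MFG.
\end{example}

\subsection{Existence of equilibria and a lottery that restores uniqueness}
As in \cite{DFFF,Dia}, every policy has a minimal equilibrium $\underline m[\xi]$ and a maximal one $\overline m[\xi]$ (see Lemma \ref{lem:br}). A simple lottery makes them coincide.

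Set $R_0=8K^2T(1+T)$ and $t_k=kT/n$. On an enlargement, let $U_1,\dots,U_n$ be independent and uniform on $[-R_0/n,R_0/n)$, with $U_k$ revealed at time $t_k$. Define
\[
\zeta^n_t=\sum_{k\ge1:\,t_k\le t}U_k .
\]
Then $|\zeta^n|\le R_0$, and $\|\zeta^n\|_q=O(n^{-1/2})$ for every finite $q$.

\begin{proposition}\label{prop:walk}
For every policy $\xi$ and every $n\ge4R_0$, the policy $\xi+\zeta^n$ has a unique equilibrium, denoted by $m[\xi+\zeta^n]$. For every constant $b\ge0$,
\[
0\le m[\xi+\zeta^n+b]-m[\xi+\zeta^n]\le2^nb .
\]
\end{proposition}

\subsection{Comparative statics at equilibrium}
The constant $2^n$ is of no use as $n\to\infty$. Our main theorem gives a bound that does not depend on the structure of the noise.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, one can assign to every policy $\xi$ an equilibrium $m^*[\xi]$ so that the following hold.
\begin{itemize}
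\item[(i)] $m^*[\xi]$ is nondecreasing in $\xi$ and is unchanged by enlargements. The map $b\mapsto m^*[\xi+b]$ is right-continuous for $\|\cdot\|_1$.
\item[(ii)] For every $R$ there is a nondecreasing function $\varpi_R$ with $\varpi_R(0+)=0$, depending only on $R$ and on the model, such that
\begin{equation}\label{eq:main}
\int_{-1}^1\big\|m^*[\xi+b]-m^*[\xi'+b]\big\|_1\,db\le\varpi_R\big(\|\xi-\xi'\|_1\big)
\end{equation}
for all policies $\xi,\xi'$ on a common filtered space with $|\xi|,|\xi'|\le R$.
\item[(iii)] If the model is regular, the right-hand side of \eqref{eq:main} can be replaced by $C\|\xi-\xi'\|_q$, where $C$ and $q<\infty$ depend only on $R$ and on the model.
\end{itemize}
\end{theorem}

The comparative statics of \cite{DFFF} require policies that are ordered almost surely. For $m^*$, an approximate order in mean is enough.

\begin{corollary}\label{cor}
\begin{itemize}
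\item[]
\item[(i)] For $\xi,\xi'$ as in Theorem \ref{thm:main}(ii) and $h\in(0,1]$,
\[
\big\|(m^*[\xi']-m^*[\xi+h])_+\big\|_1\le h^{-1}\varpi_R\big(\|(\xi'-\xi)_+\|_1\big).
\]
\item[(ii)] For every policy $\xi$ there are $n_k\to\infty$ and positive $b_k\to0$ such that the unique equilibrium for $\xi+\zeta^{n_k}+b_k$ converges to $m^*[\xi]$ in $\|\cdot\|_1$. The same holds with negative $b_k$ and with the limit $m^*[\xi-]:=\lim_{b\uparrow0}m^*[\xi+b]$.
\end{itemize}
\end{corollary}

\subsection{The robust equilibrium}
\begin{definition}
Let $\xi$ be deterministic. A \emph{vanishing perturbation} of $\xi$ is a uniformly bounded sequence of policies $\xi^k$, on arbitrary filtered spaces, with $\|\xi^k-\xi\|_1\to0$. An equilibrium $m$ for $\xi$ is \emph{robust} if every vanishing perturbation has equilibria $m^k$ with $\|m^k-m\|_1\to0$.
\end{definition}

\begin{theorem}\label{thm:robust}
Let Assumption \ref{ass} hold and let $\xi$ be deterministic. If $m^*[\xi-]=m^*[\xi]$, then $m^*[\xi]$ is the unique robust equilibrium. Otherwise no equilibrium is robust. The first case holds at $\xi+b$ for all but countably many $b\in\R$. In particular, it holds for all but countably many constant values of the strength parameter.
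\end{theorem}

\subsection{Algorithms}
These results also give a way to approximate $m^*$. By Proposition \ref{prop:walk} and Lemma \ref{lem:br}, the iteration $m\mapsto\Lambda(m,\xi+\zeta^n)$ converges to $m[\xi+\zeta^n]$ from every bounded initial guess. By uniqueness, this limit equals $m^*[\xi+\zeta^n]$. Theorem \ref{thm:main} then gives
\begin{equation}\label{eq:alg}
\lim_{n\to\infty}\int_{-1}^1\big\|m[\xi+\zeta^n+b]-m^*[\xi+b]\big\|_1\,db=0,
\end{equation}
with rate $O(n^{-1/2})$ in regular models.

\section{Analysis of the planner's problem}\label{sec:planner}

\subsection{Planning against the worst equilibrium}
Let $\Phi(m,\xi)$ be the planner's payoff, net of costs, as a function of the two paths. We assume that $\Phi$ is bounded and $L^1(\pi)$-continuous on uniformly bounded sets of paths. It need not be monotone, so price targeting as proposed in \cite{DFFF} is allowed.

\begin{theorem}\label{thm:value}
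Under Assumption \ref{ass}, with both suprema taken over all policies,
\[
\sup_\xi\ \inf_{m\text{ equilibrium for }\xi}\E\,\Phi(m,\xi)=\sup_\xi\E\,\Phi(m^*[\xi],\xi).
\]
\end{theorem}

Next fix a deterministic status quo $\xi$ and a bounded target path $m^\circ$. We say that $m^\circ$ can be \emph{secured for free} if some vanishing perturbation of $\xi$ satisfies
\[
\big\|(m^\circ-\underline m[\xi^k])_+\big\|_1\to0 .
\]
This means that, in the limit, every equilibrium reaches the target.

\begin{theorem}\label{thm:free}
Under Assumption \ref{ass}:
\begin{itemize}
\item[(i)] $m^\circ$ can be secured for free if and only if $m^\circ\le m^*[\xi]$;
\item[(ii)] $m^\circ$ can be secured for free with deterministic policies if and only if $m^\circ\le\lim_{b\downarrow0}\underline m[\xi+b]$.
\end{itemize}
\end{theorem}

\subsection{Additively separable demand}
When a potential exists, as in Example \ref{ex:lin}, the selection $m^*$ maximizes it.

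\begin{proposition}\label{prop:pot}
Suppose that $A$ is compact and $r_t(x,m;\xi)=k_t(x)+g_t(m;\xi)$. For every policy $\xi$, the investment plan of the equilibrium $m^*[\xi]$ maximizes
\[
\Pi(\alpha;\xi)=\E\Big[\int_0^Te^{-\rho t}\Big(\int_0^{X_t}k_t(x)\,dx+\int_0^{\av{X_t}}g_t(u;\xi_t)\,du\Big)\pi(dt)-\int_0^Te^{-\rho t}c(\alpha_t)\,dt\Big].
\]
\end{proposition}

\begin{example}[The cheapest big push]\label{ex:push}
Let $T=1$, $\rho=\delta=0$, $\E X_0=1$, $A=[0,1]$ and $c(a)=a^2/2$. Sales occur only at time $T$, at the net price $\xi m-4$. We extend this price beyond $\xi\in[0,5]$ and $m\in[1,2]$ as in Example \ref{ex:lin}.

For constant $\xi\in[2,5]$, equilibrium investment is a constant $a$. The choice $a=0$ is an equilibrium if and only if $\xi\le4$, and $a=1$ is one if and only if $\xi\ge5/2$. The function
\[
\Pi(a;\xi)-\Pi(0;\xi)=(\xi-4)a+\tfrac12(\xi-1)a^2
\]
is strictly convex and equals $\frac32(\xi-3)$ at $a=1$. Hence $m^*$ jumps from the minimal to the maximal equilibrium at $\xi=3$, inside the window of multiplicity $[5/2,4]$.

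Suppose that the status quo is $\xi_0\in[5/2,4]$, and that the planner pays $\E|\xi^k_T-\xi_0|$ and wants $\underline m_T[\xi^k]\to2$ in mean. With deterministic policies the least limiting cost is $4-\xi_0$. With random policies it is $(3-\xi_0)_+$.

Indeed, the upper bound follows from Theorem \ref{thm:free}(i) applied at $\xi=3\vee\xi_0$. For the lower bound, note that the investment plans $\alpha^k$ of $m^*[\xi^k]$ tend to $1$ in mean. Proposition \ref{prop:pot} and the bound $\int_1^2\partial_\xi r\,dm\le\frac32$ give
\[
0\le\Pi(\alpha^k;\xi^k)-\Pi(0;\xi^k)\le\tfrac32(\xi_0-3)+\tfrac32\E(\xi^k_T-\xi_0)_++o(1).
\]
\end{example}

\section{Concluding discussion}\label{sec:end}
Under Assumption \ref{ass}, the set of equilibria generically has a distinguished element, which may be different from the minimal one or from the maximal one. Every other equilibrium can be removed by a vanishing perturbation, and this one cannot. Randomization therefore lets a planner raise guaranteed production at no cost up to $m^*$, and no further.

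Several questions remain. Outside the potential case, we describe $m^*$ through its stability property and the approximation \eqref{eq:alg}, not through a closed formula. We have not determined the best exponent $q$ in Theorem \ref{thm:main}(iii), and we give no explicit modulus for non-regular models. The lottery $\zeta^n$ needs a range of size $R_0$, although it is close to zero with high probability. Under a tighter constraint on the policy, only the upper bounds in Theorems \ref{thm:value} and \ref{thm:free}(i) are proved. Finally, the isoelastic examples of \cite{DFFF} have multiplicative noise and singular marginal revenue, and they fall outside our assumptions.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary results}
Write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The first-order condition of the firm's concave problem is
\[
\alpha_t=\hat a(Y_t),\qquad Y_t=\E_t\int_t^Te^{-(\rho+\delta)(s-t)}r_s(X_s,m_s;\xi_s)\,\pi(ds).
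\]
It shows that best responses are unchanged by enlargements.

Let $(X,Y)$ and $(X',Y')$ correspond to the inputs $(m,\xi)$ and $(m',\xi')$. Then $x=X-X'$ and $y=Y-Y'$ solve
\begin{equation}\label{eq:lin}
\dot x_t=p_ty_t-\delta x_t,\quad x_0=0,\qquad y_t=\E_t\int_t^Te^{-(\rho+\delta)(s-t)}(f_s-Q_sx_s)\,\pi(ds).
\end{equation}
Here $p,Q\in[0,K]$ are difference quotients of $\hat a$ and of $-r_t(\cdot,m_t;\xi_t)$, and
\begin{equation}\label{eq:f}
f_t=r_t(X'_t,m_t;\xi_t)-r_t(X'_t,m'_t;\xi'_t).
\end{equation}
By Assumption \ref{ass}(iv),
\begin{equation}\label{eq:cone}
f_t\le0\qquad\text{whenever}\qquad\xi'_t-\xi_t\ge(m_t-m'_t)_+ .
\end{equation}

\begin{lemma}\label{lem:ric}
Let $p,Q$ be progressive processes with values in $[0,K]$. There is a progressive process $\Theta$ with values in $[0,K(1+T)]$, Lipschitz in $(p,Q)$ for the supremum norm, with the following property. Set $\psi_t=\exp(-\int_0^t(\delta+p_s\Theta_s)ds)$. For square-integrable $f$, every square-integrable solution of \eqref{eq:lin} satisfies $y=j-\Theta x$ and
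\begin{equation}\label{eq:rep}
x_t=\psi_t\int_0^t\frac{p_u}{\psi_u}\,j_u\,du,\qquad j_u=\E_u\int_u^Te^{-\rho(s-u)}\frac{\psi_s}{\psi_u}f_s\,\pi(ds).
\end{equation}
In particular, for $t'\le t$,
\begin{equation}\label{eq:plus}
(x_t)_+\le(x_{t'})_++K\int_{t'}^t\E_u\Big[\int_u^T(f_s)_+\,\pi(ds)\Big]du .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\Theta$ denote the projection of $\Theta$ on $[0,K(1+T)]$. The equation
\[
\Theta_t=\E_t\Big[Q_T+\int_t^T\big(Q_s-(\rho+2\delta+p_s\bar\Theta_s)\Theta_s\big)ds\Big]
\]
has a Lipschitz generator. Picard iteration gives a unique bounded solution, and Gronwall's lemma gives the Lipschitz dependence. Regarding the equation as linear in $\Theta$, with a nonnegative discount rate, we find $0\le\Theta\le K(1+T)$. Thus $\bar\Theta=\Theta$.

Put $j=y+\Theta x$. By the product rule, $j$ has drift $(\rho+\delta+p\Theta)j-f$ and terminal value $f_T$. Also $\dot x=pj-(\delta+p\Theta)x$. Solving these two linear equations gives \eqref{eq:rep}. Since $\psi$ is nonincreasing, \eqref{eq:plus} follows.
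\end{proof}

\begin{lemma}\label{lem:br}
\begin{itemize}
\item[]
\item[(a)] If $\xi'-\xi\ge(m-m')_+$, then $\Lambda(m,\xi)\le\Lambda(m',\xi')$.
\item[(b)] $X$, $Y$ and $\Lambda$ are Lipschitz in $(m,\xi)$, for $\|\cdot\|_1$ and for $\|\cdot\|_\infty$.
\item[(c)] If $|\xi|\le R$, then $|\Lambda(m,\xi)|\le C_R$ and $|Y|\le C_R\,\Xi$ for every $m$, where $\Xi\ge1$ is a fixed element of $L^2(\Omega^1)$.
\item[(d)] The extremal equilibria exist and are nondecreasing in $\xi$. If $\Lambda(m,\xi)\le m$, then $\underline m[\xi]\le m$. If $\Lambda(m,\xi)\ge m$, then $\overline m[\xi]\ge m$. If the equilibrium is unique, the iterates of $\Lambda(\cdot,\xi)$ converge to it in $\|\cdot\|_1$ from every bounded starting point.
\end{itemize}
\end{lemma}

\begin{proof}
Claims (a) and (b) follow from Lemma \ref{lem:ric} and \eqref{eq:cone}. For (c), compare with the input $(0,0)$. Its solution $(X',Y')$ lives on $\Omega^1$, and $|f|\le K(1+R)$. Take $\Xi=1+\sup_t|Y'_t|$.

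For (d), the iterates started at $-C_R$ increase and those started at $C_R$ decrease. By (b), both limits are equilibria. After one step, any other sequence of iterates is caught between these two sequences. Together with (a), this gives all the assertions.
\end{proof}

\subsection{Proof of Proposition \ref{prop:walk}}
We work on the enlarged space, whose public filtration we still call $\mathbb G$. Say that a policy is of \emph{type $k$} if, after subtracting $\sum_{j>k,\,t_j\le t}U_j$, it does not depend on $U_{k+1},\dots,U_n$. We prove the following by backward induction on $k$.

\smallskip
\emph{Claim $k$. Let $X,X'$ be equilibrium capacities for policies $\xi,\xi'$ of type $k$. Let $\Gamma\in\cG_{t_k}$, and let $e\in\R$ and $d_0\ge0$ be constants. Suppose that $\xi'_t-\xi_t=e$ on $\Gamma$ for $t\ge t_k$, and put $D_t=\av{(X_t-X'_t)_+}-e$. If $D_{t_k}\le d_0$ on $\Gamma$, then $D_t\le2^{n-k}d_0$ on $\Gamma$ for $t\ge t_k$.}
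\smallskip

Claim $n$ is trivial. Assume Claim $k$, and take data as in Claim $k-1$. Let $d$ be the essential supremum of $(D_t)_+$ over $\Gamma\times[t_{k-1},t_k]$. It is finite by Lemma \ref{lem:br}(b), and $d\ge-e$. Since type $k-1$ implies type $k$, it suffices to show that $d\le2d_0$.

Put $l=2R_0/n$. Let $\mathcal R$ be the map that adds $d$ to $U_k$ modulo $l$ and fixes all other coordinates. It preserves the probability and the filtrations. Hence $X''=X'\circ\mathcal R$ is an equilibrium capacity for $\xi''=\xi'\circ\mathcal R$. This policy is of type $k$, and $X''=X'$ on $[0,t_k]$.

The event $\mathcal W=\{U_k+d\ge l/2\}$ has probability $\min(1,d/l)$ and is independent of $\mathcal F_u$ for $u<t_k$. Let $f$ be the source \eqref{eq:f} for the pair $(X,X'')$. On $\Gamma$ we have three bounds.
\begin{itemize}
\item For $t_{k-1}\le t<t_k$, we have $\xi''_t+d-\xi_t\ge(m_t-m''_t)_+$. Hence $f_t\le Kd$.
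\item For $t\ge t_k$ and outside $\mathcal W$, we have $\xi''_t-\xi_t=e+d\ge\av{(X_{t_k}-X''_{t_k})_+}$. Claim $k$ with $d_0=0$, together with \eqref{eq:cone}, gives $f_t\le0$.
\item For $t\ge t_k$ and on $\mathcal W$, we have $\xi''_t-\xi_t\ge-d-l$. Hence $f_t\le K(1+d+l)$.
\end{itemize}
It follows that, on $\Gamma$ and for $t_{k-1}\le u<t_k$,
\[
\E_u\int_u^T(f_s)_+\,\pi(ds)\le K(1+T)\Big(2+\frac1l\Big)d .
\]
Averaging \eqref{eq:plus} over the population, we obtain
\[
d\le d_0+\frac{K^2T(1+T)}{n}\Big(2+\frac{n}{2R_0}\Big)d\le d_0+\frac d2 .
\]
This proves Claim $k-1$.

Claim $0$ with $e=d_0=0$ gives uniqueness. With $e=-b$ and $d_0=b$ it gives the upper bound, and the lower bound follows from Lemma \ref{lem:br}(d). \qed

\smallskip
The proof used only $n\ge4R_0$ and $R_0\ge2K^2T(1+T)$. The same lottery therefore works for every model that satisfies Assumption \ref{ass} with $2K$ in place of $K$.

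\subsection{A reciprocity inequality}
Write $|\cdot|_2$ for the norm of $L^2(\Omega^1)$. Fix $B\ge1$, and let $\cC$ be the convex cone of bounded functions $Z$ on $\Omega^1$ with $0<\esssup Z\le B\essinf Z$. For $\ell,\lambda\in\cC$, define the convex cone
\[
\cC(\ell,\lambda)=\big\{(Z,V)\in\cC\times\cC:\ \av{\ell Z}=\av{\lambda V}\big\}.
\]
The function $\av Z^{1+\epsilon}\av V^{-\epsilon}$ is convex. The next lemma shows that it is nevertheless comparable to a single function that is concave on all of these cones.

\begin{lemma}\label{lem:bell}
There are constants $\epsilon\in(0,1)$ and $C$, depending only on $B$, and a function $F$, smooth on a neighborhood of $\cC\times\cC$ in $L^2\times L^2$, such that:
\begin{itemize}
\item[(a)] $C^{-1}\av Z^{1+\epsilon}\av V^{-\epsilon}\le F(Z,V)\le C\av Z^{1+\epsilon}\av V^{-\epsilon}$ on $\cC\times\cC$;
\item[(b)] $F(z')\le DF(z)z'$ for all $\ell,\lambda\in\cC$ and $z,z'\in\cC(\ell,\lambda)$, with equality if $z'=z$.
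\end{itemize}
\end{lemma}

\begin{proof}
For $\kappa$ and $\epsilon$ to be chosen, set
\[
\phi(Z)=2B\av Z-|Z|_2,\qquad S(V)=\frac{|V|_2}{\av V},\qquad\chi(V)=\log\av V+S(V)^\kappa,
\]
and let $F(Z,V)=\phi(Z)^{1+\epsilon}e^{-\epsilon\chi(V)}$. On $\cC$ we have $B\av Z\le\phi(Z)\le2B\av Z$ and $1\le S\le B$. This gives (a).

The function $F$ is homogeneous of degree $1+\epsilon$ in $Z$ and of degree $-\epsilon$ in $V$. By Euler's identity, (b) follows once $F$ is concave on $\cC(\ell,\lambda)$. Rescaling $Z$ and $V$, we may assume that $\av\ell=\av\lambda=1$. Since $F$ is jointly homogeneous of degree one, it suffices to prove concavity on the slice $\av{\ell Z}=\av{\lambda V}=1$. On this slice $Z,V,\ell,\lambda$ all take values in $[1/B,B]$.

Take a segment in the slice with direction $(\dot Z,\dot V)$, and denote derivatives along it by primes. Write $\dot V=s_1V+V^\perp$ with $V^\perp$ orthogonal to $V$. From $\av{\lambda\dot V}=0$ we get $s_1=-\av{\lambda V^\perp}$, so $|\dot V|_2\le(1+B^2)|V^\perp|_2$. Hence the quantity
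\[
\Sigma:=\frac{(|V|_2)''}{|V|_2}=\frac{|V^\perp|_2^2}{|V|_2^2}
\]
is comparable to $|\dot V|_2^2$. The same argument for $Z$ gives $\phi''/\phi\le-c|\dot Z|_2^2$ with $c=c(B)>0$.

Put $s_2=\av{\dot V}/\av V$. Then $s_1^2,s_2^2\le C_0\Sigma$ for some $C_0=C_0(B)\ge1$, and
\[
(\log S)'=s_1-s_2,\qquad(\log S)''=\Sigma-s_1^2+s_2^2 .
\]
Choosing $\kappa=3C_0$, we find
\begin{align*}
(S^\kappa)''&=\kappa S^\kappa\big(\Sigma-(s_1-s_2)(s_1+s_2)+\kappa(s_1-s_2)^2\big)\\
&\ge\kappa S^\kappa\Big(\Sigma-\frac{(s_1+s_2)^2}{4\kappa}\Big)\ge2C_0\Sigma .
\end{align*}
Therefore $\chi''=(S^\kappa)''-s_2^2\ge C_0\Sigma\ge c|\dot V|_2^2$, after decreasing $c$. Finally,
\begin{align*}
\frac{F''}{F}&=(1+\epsilon)\frac{\phi''}{\phi}-\epsilon\chi''+\epsilon(1+\epsilon)\Big(\frac{\phi'^2}{\phi^2}-2\frac{\phi'}{\phi}\chi'\Big)+\epsilon^2\chi'^2\\
&\le-c|\dot Z|_2^2-c\epsilon|\dot V|_2^2+C\epsilon\big(|\dot Z|_2^2+|\dot Z|_2|\dot V|_2\big)+C\epsilon^2|\dot V|_2^2 .
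\end{align*}
By Young's inequality, the last line is nonpositive if $\epsilon$ is small in terms of $B$.
\end{proof}

Now let $a,\beta,\psi$ be $\mathbb F$-progressive processes with values in $[1/H,H]$, and let $\gamma\ge0$ be bounded and $\mathbb G$-progressive. Define
\[
\cT[f]_t=\int_0^ta_u\,\E_u\Big[\int_u^Tf_s\,\pi(ds)\Big]du .
\]
For $\mathbb G$-progressive $v$ and $w$, set
\begin{equation}\label{eq:K}
\cK v=\av{\psi\,\cT[\gamma\beta v]},\qquad\cK^\dagger w=\av{\beta\,\cT[\gamma\psi w]} .
\end{equation}
The operator $\cT$ is symmetric, because
\[
\E\int_0^Tg\,\cT[f]\,d\pi=\E\int_0^Ta_u\,\E_u\Big[\int_u^Tf\,d\pi\Big]\E_u\Big[\int_u^Tg\,d\pi\Big]du .
\]
Hence $\cK$ and $\cK^\dagger$ are adjoint for the measure $d\mathbb M=\gamma\,d\pi\,d\mathbb P^0$. Both preserve positivity. In the next statement, $v$ is the response and $w$ is the influence.

\begin{proposition}\label{prop:rec}
Suppose that $v\ge0$ is bounded and solves $v=\av\psi+\cK v$. Let $w=\sum_{k\ge0}(\cK^\dagger)^k\av\beta$. Then
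\begin{equation}\label{eq:RH}
\int w^{1+\epsilon}v^{-\epsilon}\,d\mathbb M\le C\int v\,d\mathbb M,
\end{equation}
where $\epsilon>0$ and $C$ depend only on $H$.
\end{proposition}

\begin{proof}
\emph{Step 1: piecewise constant filtrations.} Suppose first that $\gamma$ is bounded away from zero, and that $\cG_t$ is constant on each interval $[\tau_i,\tau_{i+1})$ of a finite partition of $[0,T)$.

Since $\sum_k\cK^k\av\psi\le v$, duality gives $\int w\av\psi\,d\mathbb M\le\int v\av\beta\,d\mathbb M$. So $w$ is integrable. Put
\[
\ell=1+\cT[\gamma\beta v],\qquad\lambda=1+\cT[\gamma\psi w],
\]
so that $v=\av{\psi\ell}$ and $w=\av{\beta\lambda}$. Let $\E^0_t$ denote conditional expectation given $\cG_t$, with the point of $\Omega^1$ frozen. Define
\[
\varsigma_t=(\gamma_t\psi_tw_t,\ \gamma_t\beta_tv_t),\qquad z_t=(Z_t,V_t)=\E^0_t\int_t^T\varsigma_s\,\pi(ds).
\]
Then $\dot\ell_u=a_u\E_u[V_u]$ and $\dot\lambda_u=a_u\E_u[Z_u]$.

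The processes $\gamma,v,w$ do not depend on the point of $\Omega^1$. It follows that $\ell_t$, $\lambda_t$ and the components of $\varsigma_t$ and $z_t$, viewed as functions on $\Omega^1$, belong to $\cC$ with $B=H^4$. We claim that
\begin{equation}\label{eq:recip}
\varsigma_t\in\cC(\ell_t,\lambda_t)\qquad\text{and}\qquad z_t\in\cC(\ell_t,\lambda_t).
\end{equation}
For $\varsigma_t$, both averages equal $\gamma_tv_tw_t$. For $z_t$, insert $w_s=\av{\beta_s\lambda_s}$ and $\lambda_s=\lambda_t+\int_t^s\dot\lambda_u\,du$ to obtain
\[
\E\Big[\int_t^T\gamma vw\,d\pi\,\Big|\,\cG_t\Big]=\av{\lambda_tV_t}+\E\Big[\int_t^Ta_u\,\E_u[Z_u]\,\E_u[V_u]\,du\,\Big|\,\cG_t\Big].
\]
Inserting $v_s=\av{\psi_s\ell_s}$ instead gives the same formula with $\av{\ell_tZ_t}$ in place of $\av{\lambda_tV_t}$. All terms are finite, so \eqref{eq:recip} holds.

Let $F$ be given by Lemma \ref{lem:bell}. On $[\tau_i,\tau_{i+1})$ the path $z$ is absolutely continuous in $L^2\times L^2$, with $\dot z=-\varsigma$. By \eqref{eq:recip},
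\[
\frac{d}{dt}F(z_t)=-DF(z_t)\varsigma_t\le-F(\varsigma_t).
\]
At $\tau=\tau_{i+1}$ we have $z_{\tau-}=\E^0_{\tau_i}[z_\tau]$. Since $\ell$ and $\lambda$ are continuous, both $z_{\tau-}$ and $z_\tau$ belong to $\cC(\ell_\tau,\lambda_\tau)$. Therefore
\[
\E[F(z_\tau)\,|\,\cG_{\tau_i}]\le\E[DF(z_{\tau-})z_\tau\,|\,\cG_{\tau_i}]=DF(z_{\tau-})z_{\tau-}=F(z_{\tau-}).
\]
As $z_T=\varsigma_T$ and $F\ge0$, backward induction gives
\[
\E\int_0^TF(\varsigma_t)\,\pi(dt)\le\E F(z_0).
\]
By Lemma \ref{lem:bell}(a), $F(\varsigma_t)\ge c\,\gamma_tw_t^{1+\epsilon}v_t^{-\epsilon}$. Moreover $\ell_0=\lambda_0=1$, so $\av{Z_0}=\av{V_0}$. Thus $\E F(z_0)\le C\,\E\av{V_0}\le CH\int v\,d\mathbb M$, which proves \eqref{eq:RH}.

\smallskip
\emph{Step 2: the general case.} Put $\tau_i=iT/N$. Define $\cG^N_t=\cG_{\tau_{i+1}}$ on $[\tau_i,\tau_{i+1})$ and $\cG^N_T=\cG_T$. All our processes are progressive for this larger filtration.

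Let $\cT^N$ be the corresponding version of $\cT$. These operators are uniformly bounded on $L^1$ and on $L^\infty$. By right-continuity of $\mathbb G$ and backward martingale convergence, $\cT^N\to\cT$ strongly on $L^1$. Set
\[
v^N=\big\langle\psi\big(1+\cT^N[(\gamma+\tfrac1N)\beta v]\big)\big\rangle,\qquad\gamma^N=\big(\gamma+\tfrac1N\big)\frac{v}{v^N}.
\]
Let $\cK_N$ and $\cK_N^\dagger$ be defined by \eqref{eq:K} with $\cT^N$ and $\gamma^N$. By construction $v^N=\av\psi+\cK_Nv^N$, and $\gamma^N$ is bounded away from zero. So Step 1 applies.

Now $v^N\ge1/H$, and $v^N\to v$ and $\gamma^N\to\gamma$ boundedly in measure. Hence $(\cK_N^\dagger)^k\av\beta\to(\cK^\dagger)^k\av\beta$ boundedly in measure, for each $k$. This yields \eqref{eq:RH} with $w$ replaced by any partial sum of its series. Monotone convergence completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
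Let $\xi,\xi'$ be policies on a common space, bounded by $R$. Let $\zeta=\zeta^n$ with $n\ge4R_0$. The constants $C$, $H$ and $q$ below depend on $R$ and on the model, but not on $n$ or on the filtration.

\smallskip
\emph{Step 1: linearization in a regular model.} In \eqref{eq:lin}, take $p$ and $Q$ to be the averages of $\hat a'$ and $-\partial_xr$ along the segments joining the two solutions. If the two inputs are at distance $\eta$ in $L^\infty$, then Lemma \ref{lem:br}(b) gives, uniformly,
\begin{gather*}
p=\hat a'(Y)+O(\eta),\qquad Q=-\partial_xr+O(\eta),\\
f=(m-m')\partial_mr+(\xi-\xi')\partial_\xi r+O(\eta^2).
\end{gather*}
By Lemma \ref{lem:ric}, $\Lambda$ is therefore continuously Fr\'echet differentiable in $L^\infty$. Its derivative in $m$ is the operator $\cK$ of \eqref{eq:K}, where $\psi\le1$ is as in Lemma \ref{lem:ric} and
\[
a_t=e^{\rho t}\hat a'(Y_t)\psi_t^{-2},\qquad\gamma_t=\av{\partial_mr_t},\qquad\beta_t=e^{-\rho t}\psi_t\,\partial_mr_t/\gamma_t .
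\]
We take $\beta=1$ where $\gamma=0$.

At the equilibria considered below, Definition \ref{def:reg}, Assumption \ref{ass}(iv) and Lemma \ref{lem:br}(c) show that $a,\beta,\psi\in[1/H,H]$ and $\gamma\le K$. They also give
\begin{equation}\label{eq:Dxi}
\cK u\le D_\xi\Lambda\,u\le C\cK u\qquad\text{for }u\ge0 .
\end{equation}

Put $m^{\theta,b}=m[(1-\theta)\xi+\theta\xi'+\zeta+b]$ for $\theta\in[0,1]$ and $b\in\R$. Fix $\theta$ and $|b|\le1$, and let $\cK$ be the derivative at this equilibrium. For $\eta>0$, the process
\[
u=1+\eta^{-1}(m^{\theta,b+\eta}-m^{\theta,b})
\]
takes values in $[1,1+2^n]$, by Proposition \ref{prop:walk}. Expanding the equilibrium equation and using \eqref{eq:Dxi}, we get $\cK u\le u-\frac12$ for small $\eta$. Hence $\|\cK^k\|_{L^\infty\to L^\infty}$ decays geometrically, and $(I-\cK)^{-1}=\sum_{k\ge0}\cK^k$ is bounded and preserves positivity. By the implicit function theorem and uniqueness, $(\theta,b)\mapsto m^{\theta,b}$ is $C^1$ with values in $L^\infty$.

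\smallskip
\emph{Step 2: the estimate in a regular model.} Put $\Delta=|\xi'-\xi|$ and $v=(I-\cK)^{-1}\av\psi$. Differentiating the equilibrium equation and using \eqref{eq:Dxi}, we find
\[
v\le(I-\cK)^{-1}1\le1+\partial_bm^{\theta,b},\qquad|\partial_\theta m^{\theta,b}|\le C\cK(I-\cK)^{-1}\Delta .
\]
For $u\ge0$, formula \eqref{eq:K} gives $\|\cK u\|_1\le C\int\av\beta u\,d\mathbb M$. Let $w$ and $\epsilon$ be as in Proposition \ref{prop:rec}, and put $q=1+1/\epsilon$. By duality, H\"older's inequality and \eqref{eq:RH},
\begin{align*}
\|\partial_\theta m^{\theta,b}\|_1&\le C\int w\Delta\,d\mathbb M\le C\Big(\int w^{1+\epsilon}v^{-\epsilon}\,d\mathbb M\Big)^{1-1/q}\Big(\int v\Delta^q\,d\mathbb M\Big)^{1/q}\\
&\le C\,\big\|1+\partial_bm^{\theta,b}\big\|_1^{1-1/q}\,\big\|(1+\partial_bm^{\theta,b})\Delta^q\big\|_1^{1/q}.
\end{align*}
The process $\Delta$ does not depend on $b$. Also $\partial_bm^{\theta,b}\ge0$, and
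\[
\int_{-1}^1(1+\partial_bm^{\theta,b})\,db=2+m^{\theta,1}-m^{\theta,-1}\le C\qquad\text{a.e.}
\]
Integrating in $b$ with H\"older's inequality, and then in $\theta$, we obtain
\begin{equation}\label{eq:est}
\int_{-1}^1\big\|m[\xi+\zeta+b]-m[\xi'+\zeta+b]\big\|_1\,db\le C\|\xi-\xi'\|_q .
\end{equation}

\smallskip
\emph{Step 3: general models.} For small $\eta>0$, mollify $r_t$ and $\hat a$ at scale $\eta$, and add $\eta\arctan(m+\xi)$ and $\eta y$, respectively. Call the results $r^\eta$ and $\hat a^\eta$. Take $A=\R$ and a cost whose derivative is the inverse of $\hat a^\eta$. This defines a regular model that satisfies Assumption \ref{ass} with constant $2K$. Proposition \ref{prop:walk} applies to it with the same lottery.

We claim that its best response map satisfies
\begin{equation}\label{eq:close}
|\Lambda^\eta(m,\tilde\xi)-\Lambda(m,\tilde\xi)|\le h:=C\eta\qquad\text{whenever }|\tilde\xi|\le R+R_0+2 .
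\end{equation}
Indeed, the differences $(x,y)$ between the solutions of the two models solve \eqref{eq:lin} with $|f|\le C\eta$, except for an additional drift $g=\hat a^\eta(Y)-\hat a(Y)$. By Lemma \ref{lem:br}(c), $|g|\le C\eta\,\Xi$. Put $G_t=\int_0^te^{-\delta(t-s)}g_s\,ds$. Then $(x-G,y)$ solves \eqref{eq:lin} with source $f-QG$. So \eqref{eq:rep} gives
\[
|x_t|\le C\eta\Big(\Xi+\int_0^T\E_u[\Xi]\,du\Big).
\]
Since $\Xi$ lives on $\Omega^1$, averaging over the population proves \eqref{eq:close}.

Assume that $h\le1$, and write $m_b$ and $m^\eta_b$ for the equilibria of the two models under $\xi+\zeta+b$. For $|b|\le1$, Lemma \ref{lem:br}(a) and \eqref{eq:close} give
\[
\Lambda(m^\eta_{b+h}+h,\ \xi+\zeta+b)\le\Lambda(m^\eta_{b+h},\ \xi+\zeta+b+h)\le m^\eta_{b+h}+h .
\]
By Lemma \ref{lem:br}(d), uniqueness, and the symmetric argument,
\[
m^\eta_{b-h}-h\le m_b\le m^\eta_{b+h}+h .
\]
Since $m^\eta_b$ is nondecreasing in $b$ and bounded uniformly in $\eta$, it follows that
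\[
\int_{-1}^1\|m_b-m^\eta_b\|_1\,db\le C\eta .
\]
The same holds for $\xi'$. Now apply \eqref{eq:est} to the regular model and use $|\xi-\xi'|\le2R$. We conclude that
\begin{equation}\label{eq:est2}
\int_{-1}^1\big\|m[\xi+\zeta+b]-m[\xi'+\zeta+b]\big\|_1\,db\le\varpi_R(\|\xi-\xi'\|_1),
\end{equation}
where $\varpi_R(s)=\inf_\eta\{C\eta+C_\eta s^{1/q_\eta}\}$. Clearly $\varpi_R(0+)=0$.

\smallskip
\emph{Step 4: removing the lottery.} Take an enlargement carrying independent lotteries $\zeta^n$ for all $n\ge4R_0$, and put $m^n_b=m[\xi+\zeta^n+b]$. By uniqueness, $m^n_b$ depends only on the point of $\Omega^0$ and on $\zeta^n$.

For $n\ne n'$, compare both $m^n_b$ and $m^{n'}_b$ with the unique equilibrium for $\xi+\zeta^n+\zeta^{n'}+b$. Two applications of \eqref{eq:est2}, one with each lottery in the role of $\zeta$, give
\[
\int_{-1}^1\|m^n_b-m^{n'}_b\|_1\,db\le\varpi_{R+R_0}(\|\zeta^{n'}\|_1)+\varpi_{R+R_0}(\|\zeta^n\|_1).
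\]
So $m^n$ converges in $L^1(db\otimes\pi\otimes\mathbb P)$ to a limit $m^\infty$. For each $n_0$, this limit does not depend on the lotteries with $n\le n_0$. By independence, it depends on none of them. Averaging $m^n_b$ over the lottery shows that $m^\infty_b$ is $\mathbb G$-progressive.

Along a subsequence, convergence holds for all $b$ in a set of full measure. On that set $m^\infty_b$ is nondecreasing in $b$. By Lemma \ref{lem:br}(b), it is an equilibrium for $\xi+b$. Define $m^*[\xi]$ as the limit of $m^\infty_b$ as $b\downarrow0$ within that set. This is again an equilibrium.

Applying the construction to $\xi+b$ shows that $m^*[\xi+b]$ is the right-continuous version of the monotone map $b\mapsto m^\infty_b$. In particular, the two agree for almost every $b$. Monotonicity in $\xi$ and invariance under enlargements are inherited from $m^n_b$, which proves (i). Letting $n\to\infty$ in \eqref{eq:est2} and \eqref{eq:est} proves (ii) and (iii). \qed

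\subsection{Proof of Corollary \ref{cor}}
For $0\le b\le h$, monotonicity gives
\[
(m^*[\xi']-m^*[\xi+h])_+\le m^*[(\xi\vee\xi')+b]-m^*[\xi+b].
\]
Averaging over $b\in[0,h]$ and using \eqref{eq:main} proves (i).

For (ii), choose $n_k\ge k$ such that the integral in \eqref{eq:alg} is at most $k^{-2}$. The integrand is then at most $1/k$ at some point of $(0,1/k)$, and at some point of $(-1/k,0)$. Take $b_k$ to be one of these points, and use the one-sided limits of $b\mapsto m^*[\xi+b]$ at $0$. \qed

\subsection{Proof of Theorem \ref{thm:robust}}
Every filtered space is an enlargement of the trivial one. Hence $m^*[\xi+b]$ is the same deterministic path on the space of each $\xi^k$. For a vanishing perturbation and fixed $h\in(0,1]$, Corollary \ref{cor}(i) gives
\begin{equation}\label{eq:sandwich}
\big\|(m^*[\xi^k]-m^*[\xi+h])_+\big\|_1\to0,\qquad\big\|(m^*[\xi-h]-m^*[\xi^k])_+\big\|_1\to0 .
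\end{equation}
If $m^*[\xi-]=m^*[\xi]$, letting $h\downarrow0$ shows that $m^*[\xi^k]\to m^*[\xi]$. So $m^*[\xi]$ is robust.

Conversely, by Corollary \ref{cor}(ii), a robust equilibrium must equal both $m^*[\xi]$ and $m^*[\xi-]$. Finally, the two one-sided limits differ at $\xi+b$ exactly when the nondecreasing function $b\mapsto\int m^*[\xi+b]\,d\pi$ jumps. It has at most countably many jumps. \qed

\subsection{Proofs of Theorems \ref{thm:value} and \ref{thm:free}}
In Theorem \ref{thm:value}, the left-hand side is at most the right-hand side because $m^*[\xi]$ is an equilibrium. For the converse, fix $\xi$ and take the policies of Corollary \ref{cor}(ii) with $b_k>0$. Each has a unique equilibrium. By bounded convergence, the planner's payoffs tend to $\E\,\Phi(m^*[\xi],\xi)$.

The same policies prove sufficiency in Theorem \ref{thm:free}(i). Necessity follows from $\underline m[\xi^k]\le m^*[\xi^k]$, the first limit in \eqref{eq:sandwich}, and right-continuity.

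In Theorem \ref{thm:free}(ii), sufficiency follows by taking $\xi^k=\xi+1/k$. For necessity, let the $\xi^k$ be deterministic and fix $h>0$. By \eqref{eq:plus}, for every $m$ and all large $k$,
\[
|\Lambda(m,\xi^k)-\Lambda(m,\xi)|\le K^2T\|\xi^k-\xi\|_1\le h .
\]
With $m=\underline m[\xi+h]$, Lemma \ref{lem:br}(a) gives
\[
\Lambda(m+h,\xi^k)\le\Lambda(m+h,\xi)+h\le\Lambda(m,\xi+h)+h=m+h .
\]
Hence $\underline m[\xi^k]\le\underline m[\xi+h]+h$. Let $k\to\infty$ and then $h\downarrow0$. \qed

\subsection{Proof of Proposition \ref{prop:pot}}
Let $\alpha$ be a plan with mean capacity $m$, and let $\alpha'$ be the best response to $m$, with mean capacity $m'$. Since $g$ is nondecreasing in its first argument,
\[
\int_{m_t}^{m'_t}g_t(u;\xi_t)\,du\ge g_t(m_t;\xi_t)(m'_t-m_t).
\]
Therefore
\[
\Pi(\alpha';\xi)-\Pi(\alpha;\xi)\ge J(\alpha',m;\xi)-J(\alpha,m;\xi)\ge0 .
\]
Because $A$ is compact, $\Pi$ is continuous under $L^1$ convergence of plans and policies. Suppose that the equilibrium is unique. By Lemma \ref{lem:br}(b) and (d), iterated best responses converge to its plan from any starting plan. That plan therefore maximizes $\Pi$.

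Apply this to the policies $\xi^k$ of Corollary \ref{cor}(ii) with $b_k>0$, and let $\alpha^k$ be their equilibrium plans. Then $\Pi(\alpha^k;\xi^k)\ge\Pi(\alpha;\xi^k)$ for every plan $\alpha$. By Lemma \ref{lem:br}(b), $\alpha^k$ converges to the plan of $m^*[\xi]$. Letting $k\to\infty$ completes the proof. \qed

\end{document}
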